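# Wavelet estimation for samples with autoregressive and adaptive designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that in nonparametric regression with Gaussian errors, a design that depends on past errors can be treated as fixed once the sample is sorted. Suppose that each design point is conditionally Gaussian, jointly with the past errors, with standard deviation at least $h$, and has exponential tails on a scale $R\ge h$. Then the sorted errors lie within expected total squared distance $C(R/h)(\log n)^3$ of white noise that is independent of the sorted design. First-order nonlinear autoregression is included, and no stationarity or mixing is assumed. Up to this remainder, every estimator that ignores the time order and is Lipschitz in the responses, such as VisuShrink, has its fixed-design quadratic risk. The bound is sharp in the worst case up to logarithmic factors. Designs with finitely smooth conditional densities are also treated.

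## 1. Introduction

Wavelet shrinkage was designed for equispaced data with independent errors. Cai and Brown (1999) observed that it can be used under a random design with almost no change:

1. sort the sample according to the design points;
2. apply the VisuShrink procedure of Donoho and Johnstone (1994) to the sorted responses, ignoring the spacings;
3. take the $i$th output as the estimate at the $i$th smallest design point.

For independent uniform design points, they proved that the result is within a logarithmic factor of minimax over Hölder classes of order at least $1/2$. Their argument begins by relabelling the errors in the order of the design points. This is harmless because the design is independent of the errors.

In time series and sequential experiments, that step is the main difficulty. In the autoregression $x_{t+1}=f(x_t)+\sigma z_t$ the design is built from the errors. When $f=0$, every error but the last is itself a design point. An adaptive design can even arrange that, after sorting, all negative errors precede all positive ones.

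Most existing theory for such designs relies on ergodicity. Wavelet estimators for autoregression were studied by Hoffmann (1999) and Delouille and von Sachs (2005); see Bertin et al. (2026) for recent work on adaptation under weak dependence. Closest to our aim are two reductions of stationary autoregression to regression. Neumann and Kreiss (1998) coupled the local sums in the two models under a mixing condition. Grama and Neumann (2006) proved Le Cam equivalence for bounded and sufficiently smooth $f$. Without ergodicity, the results we know of concern particular estimators: kernel methods (Karlsen and Tjøstheim, 2001; Wang and Phillips, 2009; Delattre and Gaïffas, 2011) and least squares under bounded conditional densities (Block et al., 2024).

In the present paper we give a finite-sample reduction that does not use ergodicity and is not tied to an estimator. Consider a first-order autoregression with Gaussian errors and any bounded measurable $f$. We show that its lag plot can be turned into an ordinary regression scatterplot, with the same design points and with errors independent of them, by moving the points vertically. The expected sum of all $n$ squared displacements is $O((\log n)^3)$.

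More generally, for conditionally Gaussian designs the cost is, up to logarithms, at most the ratio of the scale of the design to the size of its innovations. This includes unit-root series and randomized adaptive experiments. Fixed-design quadratic risk results for Lipschitz estimators then carry over, with their leading constants whenever the cost is of smaller order. The comparison is in Wasserstein distance, so it does not give Le Cam equivalence. In exchange it needs no smoothness of $f$.

Section 2 describes the method and states the main results. Section 3 gives examples showing their sharpness. Section 4 contains two approximation lemmas, and Section 5 the proofs of the theorems.

## 2. Methodology

### 2.1. Wavelets

Let $n=2^J\ge4$. Let $W$ be the periodized orthogonal discrete wavelet transform of a compactly supported wavelet with $r$ vanishing moments. VisuShrink applies $W$, soft thresholds all but a fixed number $2^{j_0}$ of coarse coefficients at $\sigma\sqrt{2\log n}$, and inverts $W$. We use three standard facts, with $\|\cdot\|$ denoting the Euclidean norm.

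First, the procedure is a 1-Lipschitz map of $\mathbb R^n$. Second, a vector that is a polynomial of degree less than $r$ on each of $K$ blocks of consecutive indices has at most $CK\log n$ nonzero coefficients. Third, if the input is $N(\theta,\sigma^2I)$, the output $\hat\theta$ satisfies (Donoho and Johnstone, 1994)

$$E\|\hat\theta-\theta\|^2\le(2\log n+1)\Big\{\sigma^2+\sum_i\min\big((W\theta)_i^2,\sigma^2\big)\Big\}+2^{j_0}\sigma^2. \tag{1}$$

### 2.2. The designs

We observe

$$y_t=f(x_t)+\sigma z_t,\qquad t=1,\dots,n, \tag{2}$$

where $z_t$ is $N(0,1)$ and independent of $(x_1,\dots,x_t,z_1,\dots,z_{t-1})$. Later design points may depend on $z_t$. The scale of the design is measured by a number $R$, which may depend on $n$, such that

$$E\cosh(x_t/R)\le2,\qquad t=1,\dots,n. \tag{3}$$

**Condition G($h$).** For each $t$ there is a $\sigma$-field $\mathcal G_t\supseteq\sigma(x_1,\dots,x_{t-1})$ given which $(x_t,z_1,\dots,z_{t-1})$ is Gaussian, possibly degenerate, with

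$$\operatorname{Var}(x_t\mid\mathcal G_t)\ge h^2,\qquad \operatorname{Cov}\big((z_1,\dots,z_{t-1})\mid\mathcal G_t\big)\preceq I.$$

The condition holds in each of the following cases.

(i) *Autoregression.* Let $x_{t+1}=f(x_t)+\sigma z_t$ for $t\ge0$, with $x_0$ fixed and $f$ measurable. Take $h=\sigma$ and $\mathcal G_t=\sigma(z_0,\dots,z_{t-2})$. If $|f(x)|\le b|x|+c$ with $b<1$, then (3) holds with $R$ independent of $n$. If only $|f(x)|\le|x|$, and $x_0=0$, then $E\cosh(x_t/R)\le e^{t\sigma^2/(2R^2)}$, so $R=\sigma\sqrt n$ will do.

(ii) *Gaussian regressors with feedback.* The design and the errors are jointly Gaussian, and the one-step prediction variance of $x_t$ from its own past is at least $h^2$. Unit roots and long memory are allowed. Take $\mathcal G_t=\sigma(x_1,\dots,x_{t-1})$.

(iii) *Randomized adaptive experiments.* Here $x_t=a_t+h\zeta_t$, where $a_t$ is any function of the past data and $\zeta_t$ is a fresh $N(0,1)$ variable. Take $\mathcal G_t$ to be the whole past.

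### 2.3. The estimator

Let $X=(x_{(1)},\dots,x_{(n)})$ be the order statistics of the design. Let $Y$ and $Z$ be the responses and the errors, listed in the same order. Thus $Y=\theta+\sigma Z$ with $\theta_i=f(x_{(i)})$. Define

$$\Delta_n=\inf\big\{E\|Z-Z'\|^2:\ Z'\sim N(0,I_n)\text{ is independent of }X\big\},$$

where the probability space may be enlarged. An independent $Z'$ gives the trivial bound $\Delta_n\le2n$.

**Theorem 1.** *Suppose that the sample is observed as in* (2), *and that* (3) *and Condition* G($h$) *hold with $R\ge h$. Then, for an absolute constant $C$,*

$$\Delta_n\le C\,\frac Rh\,(\log n)^3. \tag{4}$$

An estimator of $\theta$ that ignores the time order has the form $\hat\theta=\Psi(X,Y)$. Let $\mathcal R(x)$ be its mean squared error $n^{-1}E\|\hat\theta-\theta\|^2$ in the classical model, with fixed design $x$ and independent errors.

**Corollary 1.** *If $\Psi(x,\cdot)$ is $L$-Lipschitz for every $x$ and $E\mathcal R(X)<\infty$, then*

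$$\Big|\big(n^{-1}E\|\hat\theta-\theta\|^2\big)^{1/2}-\big(E\mathcal R(X)\big)^{1/2}\Big|\le L\sigma(\Delta_n/n)^{1/2}. \tag{5}$$

Under the assumptions of Theorem 1, with $L$ and $\sigma$ fixed, the ratio of the two risks therefore tends to one whenever $E\mathcal R(X)$ is of larger order than $(R/h)(\log n)^3/n$. One may take $L=1$ for VisuShrink and for least squares with any closed convex penalty or constraint, which may depend on $X$ but not on $Y$. This covers smoothing splines, trend filtering, and isotonic and convex regression.

In particular, the three-step procedure of Section 1 remains valid.

**Theorem 2.** *Under the assumptions of Theorem 1, let $R\le n$, and let $\hat\theta$ be VisuShrink applied to $Y$. If $f$ belongs to the Hölder class $\Lambda^\alpha(M)$ (defined in Section 4) with $0<\alpha\le r$, then*

$$\frac1n\sum_{i=1}^nE\big(\hat\theta_i-f(x_{(i)})\big)^2\le C\Big(\frac Rn\Big)^{2\alpha/(2\alpha+1)}(\log n)^{7/2}, \tag{6}$$

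*where $C$ depends only on $\alpha,M,\sigma,h,j_0$ and the wavelet.*

For bounded $R$ this is the classical optimal rate of Stone (1982), up to logarithms. For the unit-root case in (i) it is $n^{-\alpha/(2\alpha+1)}$, again up to logarithms. The estimator uses neither $\alpha$ nor any knowledge of the dynamics.

Gaussianity of the design can be replaced by smoothness. For an integer $\beta\ge1$ and a density $p$ with $\sqrt p$ in the Sobolev space $H^\beta(\mathbb R)$, write $I_\beta(p)=\int\{(\sqrt p)^{(\beta)}\}^2$. Thus $4I_1$ is the Fisher information.

**Theorem 3.** *Let $(x_t,z_t)$ be as in* (2), *and let* (3) *hold with $R\ge h$. In each of the following cases,*

$$\Delta_n\le C\,n^{1/(2\beta+1)}\Big\{\frac Rh(\log n)^2\Big\}^{2\beta/(2\beta+1)}. \tag{7}$$

(a) *Given $(x_s,z_s)_{s<t}$, each $x_t$ has a density $p_t$ with $I_\beta(p_t)\le h^{-2\beta}$. Here $C$ depends only on $\beta$.*

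(b) *We have $h=1$ and $x_t=a_t+T(z_{t-1})$, where $z_{t-1}$ is $N(0,1)$ and independent of $(a_t,x_1,\dots,x_{t-1},z_1,\dots,z_{t-2})$. The map $T$ is an increasing $C^1$ bijection of $\mathbb R$, its inverse has bounded continuous derivatives of orders $1,\dots,\beta$, and the density $g$ of $T(z_1)$ has $\sqrt g\in H^\beta(\mathbb R)$. Here $C$ depends only on $\beta$ and $T$.*

*If in* (b) *also $T'(z)\le C(1+|z|)$, then $Z'$ can be chosen so that $E\sum_i(T(Z_i)-T(Z_i'))^2\le C(\Delta_n\log n+1)$.*

Part (b) treats autoregressions with non-Gaussian errors $T(z_t)$. It applies to Laplace errors with $\beta=1$ and to logistic errors with every $\beta$.

**Remark.** Theorem 1 has a multivariate version. Let $x_t=a_t+h\zeta_t\in\mathbb R^d$ with $\zeta_t\sim N(0,I_d)$. Suppose that $(\zeta_t,z_{t-1})$ has a fixed Gaussian law and is independent of $(a_t,x_1,\dots,x_{t-1},z_1,\dots,z_{t-2})$. If (3) holds for $\|x_t\|$ with $R\ge h$, and the sample is sorted lexicographically, then $\Delta_n\le C_d(R/h)^d(\log n)^{2d+1}$. Nondegeneracy of the innovation is needed. For the lag vector $x_t=(y_{t-1},y_{t-2})$, the set of design points determines their time order, and hence every error but the last.

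## 3. Examples

The next result shows that the powers of $R/h$ in (4) and of $n$ in Theorem 3(a) cannot be lowered. It also shows that some assumption on the design is needed.

**Theorem 4.** (a) *For every divisor $K\ge2$ of $n$, there is a Gaussian autoregression with $h=\sigma=1$ and $R=6K\sqrt{\log n}$ for which $\Delta_n\ge(K-1)/4$.*

(b) *For every integer $\beta\ge1$, there are designs as in Theorem* 3(a), *with $R$ and $h$ depending only on $\beta$, for which $\Delta_n\ge c_\beta n^{1/(2\beta+1)}$.*

(c) *Let $x_1=0$ and $x_{t+1}=x_t-2^{-t}\operatorname{sgn}(z_t)$. Then $\Delta_n\ge cn$ for large $n$, and the mean squared error of VisuShrink does not tend to zero when $f=0$.*

The design in (c) is the bisection strategy familiar from online learning (Littlestone, 1988). By (b) and Theorem 3(a), for suitable fixed $R$ and $h$ the worst-case cost $\Delta_n/n$ of adaptivity is $n^{-2\beta/(2\beta+1)}$ up to logarithms. This is the usual rate for estimating a design density of smoothness $\beta$.

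## 4. Polynomial approximation

For $0<w\le R$, let $A$ be the smallest multiple of $w$ that is at least $4R\log n$, so that $A\le5R\log n$. Divide $[-A,A)$ into *cells* $[b,b+w)$. By (3), $Ee^{|x_t|/R}\le4$, and hence

$$P(|x_t|\ge A)\le4n^{-4},\qquad E\big[(|x_t|/R)\,1\{|x_t|\ge A\}\big]\le16n^{-4}\log n. \tag{8}$$

We first approximate densities. Put $\tau(x)=e^{-|x|/R}/(2R)$. Let $\mathcal P$ be the set of probability densities that are polynomials of degree at most $2\beta-2$ on each cell, and a multiple of $\tau$ outside $[-A,A)$. This is a compact convex set of dimension

$$k\le(2\beta-1)\,2A/w\le20\beta(R/w)\log n. \tag{9}$$

Write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence.

**Lemma 1.** *For every density $p$ with $\sqrt p\in H^\beta(\mathbb R)$ there is $q\in\mathcal P$, depending measurably on $p$, such that*

$$D(p\|q)\le\frac{24w^{2\beta}I_\beta(p)}{((\beta-1)!)^2}+n^{-4}+\int_{|x|\ge A}p(x)\Big\{\log_+(2R\|p\|_\infty)+\frac{|x|}R\Big\}dx.$$

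**Proof.** On a cell $I$, let $P$ be the Taylor polynomial of $\sqrt p$ of degree $\beta-1$ at the left endpoint. The integral form of the remainder gives

$$|\sqrt p-P|\le\delta_I:=\frac{w^{\beta-1/2}}{(\beta-1)!}\,\|(\sqrt p)^{(\beta)}\|_{L_2(I)}\quad\text{on }I.$$

Set $\tilde q=P^2+\delta_I^2$ on $I$, set $\tilde q=\tau$ outside $[-A,A)$, and let $q=\tilde q/\int\tilde q$. Since $\log v\le v-1$,

$$D(p\|q)\le\int\{p\log(p/\tilde q)-p+\tilde q\}.$$

On $I$ we have $p\le2\tilde q$ and $|\sqrt p-\sqrt{\tilde q}|\le2\delta_I$. There the integrand is at most

$$(p-\tilde q)^2/\tilde q\le4(1+\sqrt2)^2\delta_I^2\le24\delta_I^2.$$

Summing over the cells gives the first term. The outer region gives the other two, because $\tau$ has mass at most $n^{-4}$ there. $\square$

We next approximate the sorted signal.

**Definition 1.** Let $m$ be the largest integer less than $\alpha$. The class $\Lambda^\alpha(M)$ consists of the functions on $\mathbb R$ with $|f^{(j)}|\le M$ for $1\le j\le m$ and $|f^{(m)}(x)-f^{(m)}(x')|\le M|x-x'|^{\alpha-m}$ for $|x-x'|\le1$. The function itself may be unbounded.

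**Lemma 2.** *Under the assumptions of Theorem 2, put $\delta_n=(R/n)^{2\alpha/(2\alpha+1)}$. With probability at least $1-C/n$, there is a vector $\theta^*$ such that*

$$\|\theta-\theta^*\|^2\le Cn\delta_n(\log n)^2$$

*and $\theta^*$ is a polynomial of degree at most $m$ on each of at most $Cn\delta_n(\log n)^{3/2}$ blocks of consecutive indices.*

**Proof.** Put $\rho=\min(h,1)/(20\sqrt{\log n})$ and $w=(\rho/4)(R/n)^{1/(2\alpha+1)}$. By (8) we may assume that all design points lie in $[-A,A)$. The blocks are the sets of indices falling in the $2A/w\le Cn\delta_n(\log n)^{3/2}$ cells. For $\alpha\le1$ a constant on each block suffices, so let $\alpha>1$.

Let $N$ be the counting measure of the design. Let $\mu$ be the sum over $t$ of the conditional laws of $x_t$ given $x_1,\dots,x_{t-1}$. By G($h$), $\mu$ is a mixture, of total mass $n$, of laws $N(a,s^2)$ with $s\ge h$. For a fixed interval $F$ and $|\eta|\le1$, successive conditioning gives

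$$E\exp\{\eta N(F)-(\eta+\eta^2)\mu(F)\}\le1.$$

Apply Markov's inequality at level $n^8$, for $\eta=\pm2^{-j}$ with $0\le j\le J$, and for all $F$ with endpoints on a grid of mesh $h/n$ covering $[-A,A]$. Each mesh interval has $\mu$-mass at most 1. Hence, with probability at least $1-C/n$,

$$|N(F)-\mu(F)|\le C\big(\sqrt{\mu(F)\log n}+\log n\big)\quad\text{for all intervals }F\subset[-A,A]. \tag{10}$$

Fix a cell $I=[b,b+w)$. If $\mu(I)\le\log n$, then $N(I)\le C\log n$, and the constant $f(b)$ has total squared error at most $Cw^2\log n$ on the block.

Suppose that $\mu(I)>\log n$. Discard the mixture components with $|b-a|>4s\sqrt{\log n}$, which together give $I$ mass at most $1/n$. Let $\lambda$ be the density of the rest. For complex $x$ with $|x-b|\le\rho$, the ratio of a retained component's density at $x$ to its density at $b$ is

$$\exp\{-(b-a)(x-b)/s^2-(x-b)^2/(2s^2)\},$$

which is within $1/4$ of 1. Thus $H(x)=\lambda(b)^{-1}\int_b^x\lambda$ satisfies $|H'-1|\le1/4$ on this disc, and $w\lambda(b)\asymp\mu(I)$.

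Cauchy's inequality gives $|H^{(j)}|\le C_j\rho^{1-j}$ on $[b,b+\rho/2]$. The real inverse $Q=H^{-1}$ then satisfies the same bounds on $[0,3\rho/8]$, an interval containing $H(I)$. Let $P$ be the Taylor polynomial of $f\circ Q$ of degree $m$ at 0. By the chain rule,

$$|f(x)-P(H(x))|\le C(w/\rho)^\alpha\quad(x\in I),\qquad |P^{(j)}(0)|\le C\rho^{1-j}\quad(j\ge1).$$

For $x_{(i)}\in I$ put $v_i=N([b,x_{(i)}])/\lambda(b)$, which is affine in $i$, and set $\theta_i^*=P(v_i)$. By (10),

$$|v_i-H(x_{(i)})|\le Cw\{\log n/\mu(I)\}^{1/2}\le Cw.$$

The derivative $P'$ is bounded by a constant on $[-Cw,Cw]$, and $N(I)\le C\mu(I)$. So the squared error on the block is at most $CN(I)\delta_n+Cw^2\log n$. The sum over all cells is at most $Cn\delta_n+CR(\log n)^2$, and $R\le n\delta_n$. $\square$

## 5. Proof

We need three preparatory lemmas. The first says that, once time order is forgotten, adaptive sampling from a finite-dimensional convex family is dominated by a mixture of independent samples. For a simplex this amounts to counting types. Bounds of this form are called de Finetti reductions (Christandl et al., 2009). The shrinking device in the proof comes from the theory of universal portfolios (Cover, 1991; Blum and Kalai, 1999).

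**Lemma 3.** *Let $\mathcal P$ be a compact convex set of densities of dimension $k$, and let $dq$ be the uniform probability measure on it. Fix points $x_1,\dots,x_n$. For each permutation $\pi$ and each $t$, let $q_t^\pi\in\mathcal P$ depend on $\pi$ only through $\pi(1),\dots,\pi(t-1)$. Then*

$$\sum_\pi\prod_{t=1}^nq_t^\pi(x_{\pi(t)})\le n!\binom{n+k}k\int_{\mathcal P}\prod_{i=1}^nq(x_i)\,dq.$$

**Proof.** For $S\subset\{1,\dots,n\}$ put $V(S)=\int\prod_{i\in S}q(x_i)\,dq$. Let $p\in\mathcal P$ and $v>0$. The map $q\mapsto(q+vp)/(1+v)$ sends $\mathcal P$ into itself and multiplies volume by $(1+v)^{-k}$. Hence

$$\int\prod_{i\in S}\{q(x_i)+vp(x_i)\}\,dq\le(1+v)^{|S|+k}V(S).$$

Equality holds at $v=0$. Comparing right derivatives there gives

$$\sum_{i\in S}p(x_i)V(S\setminus\{i\})\le(|S|+k)V(S). \tag{11}$$

Now fix an initial segment of $\pi$, and let $S$ be the set of unused indices. We claim that the product of the remaining factors, summed over all orderings of $S$, is at most $(k+1)\cdots(k+|S|)V(S)$. This is trivial for empty $S$. The next density is determined by the initial segment, so (11) gives the induction step. Taking $S=\{1,\dots,n\}$ proves the lemma. $\square$

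Let $\gamma=N(0,I_n)$, and let $\phi$ be the standard normal density.

**Lemma 4.** *Assume* (3). *Let each $u_t$ be $N(0,1)$ and independent of $(x_1,\dots,x_t,u_1,\dots,u_{t-1})$, and let $U$ list the $u_t$ in the order of the design points. Let $0<w\le R$ and $B\ge1$. Suppose that, given some $\sigma$-field containing $(x_s,u_s)_{s<t}$, each $x_t$ has a density $p_t$ with $\|p_t\|_\infty\le B/w$ and $EI_\beta(p_t)\le I^*$. Then*

$$E\,D\big(\mathcal L(U\mid X)\,\|\,\gamma\big)\le C(\beta+B)\frac Rw(\log n)^2+\frac{24nw^{2\beta}I^*}{((\beta-1)!)^2},$$

*where $C$ is absolute.*

**Proof.** Let $q_t\in\mathcal P$ be the approximation to $p_t$ from Lemma 1. Let $\bar p_t$ and $\bar q_t$ be their conditional expectations given $(x_s,u_s)_{s<t}$. By convexity, we may choose a version of $\bar q_t$ that lies in $\mathcal P$ for every history.

The law $P$ of $(x_t,u_t)_{t\le n}$ has density $\prod_t\bar p_t(x_t)\phi(u_t)$. Let $Q$ have density $\prod_t\bar q_t(x_t)\phi(u_t)$. The chain rule and joint convexity of $D$, followed by Lemma 1 and (8), give

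$$D(P\|Q)\le\sum_tE\,D(p_t\|q_t)\le\frac{24nw^{2\beta}I^*}{((\beta-1)!)^2}+CB\frac Rw. \tag{12}$$

Let $P^\circ$ and $Q^\circ$ be the laws of the sorted sample under $P$ and $Q$. The density of $Q^\circ$ on $\{x_1<\dots<x_n\}$ is the sum of the density of $Q$ over all time orders of the pairs $(x_i,u_i)$. The factor $\prod_i\phi(u_i)$ is common to all terms. Lemma 3 therefore gives

$$Q^\circ\le\binom{n+k}k\,\Pi\otimes\gamma,$$

where $\Pi$ is the probability measure with density $n!\int\prod_iq(x_i)\,dq$ on $\{x_1<\dots<x_n\}$. By the chain rule and the data processing inequality,

$$E\,D\big(\mathcal L(U\mid X)\|\gamma\big)\le D(P^\circ\|\Pi\otimes\gamma)\le D(P^\circ\|Q^\circ)+\log\binom{n+k}k\le D(P\|Q)+k\log(n+1).$$

Now use (9) and (12). $\square$

Lemma 4 does not apply to the errors of an autoregression, because $x_t$ is determined by the past errors and design points. We shall apply it to slightly refreshed errors and then combine the scales. Let $\xi_t$ be independent $N(0,1)$ variables, independent of everything else. For $0<s\le1$ put

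$$\varepsilon=(1-e^{-2s})^{1/2},\qquad u_t=e^{-s}z_t+\varepsilon\xi_t. \tag{13}$$

These $u_t$ satisfy the independence assumption of Lemma 4. Let $\nu_s=\mathcal L(U\mid X)$ and $\nu_0=\mathcal L(Z\mid X)$.

**Lemma 5.** *We have $\Delta_n\le2E\,D(\nu_0\|\gamma)$. Moreover, if $E\,D(\nu_s\|\gamma)\le D_0/\varepsilon$ for all $0<s\le1$, then $\Delta_n\le CD_0$ with $C$ absolute.*

**Proof.** Let $W_2$ be the quadratic Wasserstein distance. Optimal couplings can be selected measurably (Villani, 2009, Corollary 5.22), so $\Delta_n=EW_2^2(\nu_0,\gamma)$ and the infimum defining $\Delta_n$ is attained. The first claim follows from the inequality $W_2^2(\nu,\gamma)\le2D(\nu\|\gamma)$ of Talagrand (1996).

The sorted $\xi_t$ form a standard normal vector independent of $(X,Z)$. For fixed $X$, the measures $\nu_s$ are therefore the Ornstein–Uhlenbeck evolution of $\nu_0$. Put $\mathcal I(s)=\int\|\nabla\log(d\nu_s/d\gamma)\|^2d\nu_s$. For $0<s<s'$ we have (Otto and Villani, 2000)

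$$W_2(\nu_s,\nu_{s'})\le\int_s^{s'}\mathcal I(v)^{1/2}\,dv,\qquad\int_s^{s'}\mathcal I(v)\,dv=D(\nu_s\|\gamma)-D(\nu_{s'}\|\gamma).$$

By the Cauchy–Schwarz inequality, $W_2^2(\nu_s,\nu_{2s})\le sD(\nu_s\|\gamma)$. Also $W_2(\nu_0,\nu_s)\to0$ as $s\to0$. Hence

$$W_2(\nu_0,\gamma)\le\{2D(\nu_1\|\gamma)\}^{1/2}+\sum_{j\ge1}\{2^{-j}D(\nu_{2^{-j}}\|\gamma)\}^{1/2}.$$

Take $L_2$ norms over $X$. Since $\varepsilon^2\ge s/2$, we obtain $\Delta_n^{1/2}\le CD_0^{1/2}\sum_{j\ge0}2^{-j/4}$. $\square$

**Proof of Theorem 1.** Fix $s$ and $t$, and condition on $\mathcal G_t$. Let $v$ be the variance of $x_t$, let $\Sigma$ be the covariance matrix of $(z_1,\dots,z_{t-1})$, and let $c$ be the covariance of this vector with $x_t$. The vector $(u_1,\dots,u_{t-1})$ has covariance matrix $\Gamma=e^{-2s}\Sigma+\varepsilon^2I$.

Since $\Sigma\preceq I$, we have $\Gamma\succeq\Sigma$. Thus $cc^{\mathsf T}\preceq v\Sigma\preceq v\Gamma$, and so $c^{\mathsf T}\Gamma^{-1}c\le v$. Given $\mathcal G_t$ and $u_1,\dots,u_{t-1}$, the point $x_t$ is therefore normal with variance

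$$v-e^{-2s}c^{\mathsf T}\Gamma^{-1}c\ge\varepsilon^2v\ge\varepsilon^2h^2.$$

By Plancherel's identity, a normal density with standard deviation $b$ has

$$I_\beta=(2\beta-1)!!\,(2b)^{-2\beta}\le2^\beta\beta!\,(2b)^{-2\beta}.$$

Apply Lemma 4 with $w=\varepsilon h/2$, $B=1$ and $\beta=\lceil\log n\rceil$. Its second term is at most $24n\beta8^{-\beta}/(\beta-1)!\le48$. Hence

$$E\,D(\nu_s\|\gamma)\le C\varepsilon^{-1}(R/h)(\log n)^3,$$

and Lemma 5 gives (4). $\square$

For the Remark, note that $\Delta_n$ is the same for every ordering determined by the set of design points. We may therefore rotate so that only the first coordinate of $\zeta_t$ is correlated with $z_{t-1}$. Given $a_t$ and $(x_j,u_j)_{j<t}$, the coordinates of $x_t$ are independent normals. The first has standard deviation at least $\varepsilon h$, and the others have standard deviation $h$. Approximate each by Lemma 1 as above. The divergences add, and the products of the approximations lie in a compact convex set of dimension at most $C_d\varepsilon^{-1}(R/h)^d(\log n)^{2d}$. The proofs of Lemmas 4 and 5 then apply unchanged.

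**Proof of Corollary 1.** Take $Z'$ attaining $\Delta_n$, and put $\hat\theta'=\Psi(X,\theta+\sigma Z')$. As $Z'$ is independent of $X$, we have $n^{-1}E\|\hat\theta'-\theta\|^2=E\mathcal R(X)$. Also $\|\hat\theta-\hat\theta'\|\le L\sigma\|Z-Z'\|$. The triangle inequality in $L_2$ gives (5). $\square$

**Proof of Theorem 2.** On the event of Lemma 2, since $m<r$,

$$\sum_i\min\big((W\theta)_i^2,\sigma^2\big)\le\sigma^2\#\{i:(W\theta^*)_i\ne0\}+\|\theta-\theta^*\|^2\le Cn\delta_n(\log n)^{5/2}.$$

Off that event the sum is at most $n\sigma^2$. By (1), $E\mathcal R(X)\le C\delta_n(\log n)^{7/2}$. Theorem 1 gives $\Delta_n/n\le C\delta_n(\log n)^3$, and (6) follows from (5). $\square$

**Proof of Theorem 3.** Put $w_0=\{R(\log n)^2/(hn)\}^{1/(2\beta+1)}$. If $w_0>1$, then (7) follows from $\Delta_n\le2n$. Assume that $w_0\le1$.

In case (a), $\|p_t\|_\infty\le I_1(p_t)^{1/2}\le I_\beta(p_t)^{1/(2\beta)}\le1/h$. Apply Lemma 4 with $u_t=z_t$, $w=hw_0$ and $B=1$. The first part of Lemma 5 then gives (7).

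In case (b), use (13), also for $t=0$, and let $\kappa$ be the $N(0,\varepsilon^2)$ density. Given $a_t$, $(x_j,u_j)_{j<t}$ and $u_{t-1}=u$, the variable $x_t-a_t$ has density

$$p(x)=\frac{g(x)\,\kappa(u-e^{-s}T^{-1}(x))}{\phi(u)}=\kappa\big(T^{-1}(x)-e^{-s}u\big)(T^{-1})'(x)\le C/\varepsilon.$$

We have $\int\{(\sqrt\kappa)^{(j)}\}^2=C_j\varepsilon^{-2j}$. The product and chain rules therefore give

$$EI_\beta(p)=\iint\Big[\partial_x^\beta\Big\{\sqrt{g(x)}\,\sqrt{\kappa(u-e^{-s}T^{-1}(x))}\Big\}\Big]^2du\,dx\le C\varepsilon^{-2\beta}.$$

Lemma 4 with $w=\varepsilon w_0$ yields

$$E\,D(\nu_s\|\gamma)\le C\varepsilon^{-1}\{R(\log n)^2/w_0+nw_0^{2\beta}\},$$

and Lemma 5 gives (7).

For the last assertion, $T$ is $C\sqrt{\log n}$-Lipschitz on $[-3\sqrt{\log n},3\sqrt{\log n}]$. The coordinates at which $Z_i$ or $Z_i'$ leaves this interval contribute at most $C\sum_i\{\chi(Z_i)+\chi(Z_i')\}$, where $\chi(z)=z^4\,1\{|z|>3\sqrt{\log n}\}$. This sum does not depend on the ordering, and its expectation is bounded. $\square$

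**Proof of Theorem 4.** For a fixed block of indices, call the sum of the coordinates of a vector over the block, divided by the square root of the block length, its *block sum*. If $G_j$ and $G_j'$ are the block sums of $Z$ and $Z'$ over disjoint blocks, then $\|Z-Z'\|^2\ge\sum_j(G_j-G_j')^2$.

(a) Put $c_j=6j\sqrt{\log n}$ for $1\le j\le K$, and $c_{K+1}=c_1$. Let $f(x)=c_{j+1}$ when $c_j$ is the centre nearest to $x$, and start at $x_0=c_K$. Then (3) holds with $R=c_K$.

With probability at least $0.97$, all $|z_t|$, $0\le t\le n$, are less than $3\sqrt{\log n}$. On this event the series visits the centres cyclically, and the sorted sample consists of $K$ blocks of length $n/K$. For $j<K$, the errors in block $j$ are exactly the deviations from $c_{j+1}$ of the design points in block $j+1$. So $G_j$ agrees on this event with a function $S_j$ of $X$.

Since $G_j'$ is $N(0,1)$ and independent of $X$, we have $P(|S_j-G_j'|\ge1)\ge0.31$. Thus $E(G_j-G_j')^2\ge1/4$ for each $j<K$.

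(b) Let $K$ be the largest power of two not exceeding $n^{1/(2\beta+1)}$. Let $p_0$ be a density supported in $[0,3]$, with $\sqrt{p_0}\in C^\infty(\mathbb R)$, that is constant and positive on $[1,2]$. Take a smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. Put

$$\psi_j(x)=\sqrt K\,\psi\big(K(x-1)-j+1\big),\qquad 1\le j\le K.$$

Draw the first $n/2$ design points independently from $p_0(\cdot+3)$. Split their sorted errors into $K$ equal blocks, with block sums $G_j$. Draw the remaining points conditionally independently from

$$p=p_0+c\,n^{-1/2}\sum_j\operatorname{sgn}(G_j)\psi_j.$$

Since $K^{\beta+1/2}\le\sqrt n$, for small $c$ this is a density with $I_\beta(p)\le C_\beta$. Also (3) holds with $R=3$, and the first half of the sample occupies the first $n/2$ sorted positions.

The statistic $S_j=n^{-1/2}\sum_t\psi_j(x_t)$ is a function of $X$. It satisfies $ES_j^2\le C$ and $E(G_jS_j)=(c/2)\sqrt{2/\pi}$, whereas $E(G_j'S_j)=0$. By the Cauchy–Schwarz inequality, $E(G_j-G_j')^2$ is bounded below by a positive constant for each $j$.

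(c) If $z_t>0$, all later points lie to the left of $x_t$. If $z_t<0$, they all lie to its right. With probability tending to one, the first $n/4$ sorted errors are therefore the first $n/4$ negative errors in time. Their mean tends to $-\sqrt{2/\pi}$ in probability, while the corresponding mean of $Z'$ tends to zero. Hence $\Delta_n\ge cn$.

The indicator of the first $n/4$ indices has $O(\log n)$ nonzero wavelet coefficients, whose absolute values sum to $O(\sqrt{n\log n})$. Thresholding thus changes the mean over these indices by $O(\log n/\sqrt n)$. For $f=0$, the mean of $\hat\theta$ over them tends to $-\sigma\sqrt{2/\pi}$, so the mean squared error stays bounded away from zero. $\square$

## References

Bertin, K., Fermin, L., Padrino, M.A., 2026. Adaptive estimation in regression models for weakly dependent data and explanatory variables with unknown density. arXiv:2611.37593.

Block, A., Rakhlin, A., Shetty, A., 2024. On the performance of empirical risk minimization with smoothed data. Proc. 37th Conference on Learning Theory.

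Blum, A., Kalai, A., 1999. Universal portfolios with and without transaction costs. Machine Learning 35, 193–205.

Cai, T.T., Brown, L.D., 1999. Wavelet estimation for samples with random uniform design. Statist. Probab. Lett. 42, 313–321.

Christandl, M., König, R., Renner, R., 2009. Postselection technique for quantum channels with applications to quantum cryptography. Phys. Rev. Lett. 102, 020504.

Cover, T.M., 1991. Universal portfolios. Math. Finance 1, 1–29.

Delattre, S., Gaïffas, S., 2011. Nonparametric regression with martingale increment errors. Stochastic Process. Appl. 121, 2899–2924.

Delouille, V., von Sachs, R., 2005. Estimation of nonlinear autoregressive models using design-adapted wavelets. Ann. Inst. Statist. Math. 57, 235–253.

Donoho, D.L., Johnstone, I.M., 1994. Ideal spatial adaptation by wavelet shrinkage. Biometrika 81, 425–455.

Grama, I.G., Neumann, M.H., 2006. Asymptotic equivalence of nonparametric autoregression and nonparametric regression. Ann. Statist. 34, 1701–1732.

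Hoffmann, M., 1999. On nonparametric estimation in nonlinear AR(1)-models. Statist. Probab. Lett. 44, 29–45.

Karlsen, H.A., Tjøstheim, D., 2001. Nonparametric estimation in null recurrent time series. Ann. Statist. 29, 372–416.

Littlestone, N., 1988. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2, 285–318.

Neumann, M.H., Kreiss, J.-P., 1998. Regression-type inference in nonparametric autoregression. Ann. Statist. 26, 1570–1613.

Otto, F., Villani, C., 2000. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal. 173, 361–400.

Stone, C.J., 1982. Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10, 1040–1053.

Talagrand, M., 1996. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6, 587–600.

Villani, C., 2009. Optimal Transport: Old and New. Springer, Berlin.

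Wang, Q., Phillips, P.C.B., 2009. Asymptotic theory for local time density estimation and nonparametric cointegrating regression. Econometric Theory 25, 710–738.
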